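# ON THE LIMIT OF HIERARCHICAL BAYES ESTIMATORS IN FINITE POPULATION SAMPLING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Lahiri and Mukherjee on the large-sample limit of a hierarchical Bayes estimator of a finite population mean. The proof consists of one inequality and the monotone convergence theorem. It asks only that the prior give positive mass to every interval and that the estimator exist, so both regularity conditions of the original theorem can be dropped. It also identifies the limit for all exponential families at once. A variant of the inequality covers normal data with unknown variance.

**1. Introduction.** Lahiri and Mukherjee [7] determined the limits of Bayes and hierarchical Bayes estimators of a finite population mean, in the framework of Ericson [2], as the sample size grows with the sample mean held fixed. The limits do not involve the prior, and they show how to adjust the estimators for design-consistency. See Ghosh [4] for a related class of design-consistent Bayes estimators.

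The proof in [7] first integrates out the hyperparameters. It then writes the posterior mean as a ratio of two expectations involving an auxiliary random variable $T_n$, and applies the bounded convergence theorem to each. Boundedness of the integrands and convergence of $T_n$ are taken as hypotheses. The convergence is checked, and the limit evaluated, by separate calculations for normal, Bernoulli and Poisson data.

In Section 2, we replace these steps by one observation. Take a parameter value $u$ whose mean exceeds the sample mean, and divide the likelihood by its value at $u$. As the sample size grows, the quotient decreases everywhere to the right of $u$ and tends to infinity just to the left of $u$. The values to the right of $u$ therefore contribute nothing to the posterior mean in the limit.

Comparing the numerator and denominator of Bayes' formula is a classical idea, going back to Laplace and underlying the theorem of Schwartz [9]. Our argument is a one-sided form of it. For fixed data, Diaconis and Freedman [1] and Fudenberg, He and Imhof [3] obtained bounds in the multinomial case, and Miller [8], Theorems 2 and 3, proved general concentration results. Korda, Kaufmann and Munos [6] bounded one-sided posterior tails in exponential families by means of Kullback–Leibler neighborhoods. To derive the present theorem from a concentration result, one would locate the maximum of the likelihood, prove concentration around it, and then prove uniform integrability of the mean function, which may be unbounded. Normalizing at $u$ treats the posterior mean directly, and the likelihood need not have a maximum.

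In Section 3, we deduce the main result of [7], its Theorem 3.1, by regarding the hyperprior and the other strata as part of the prior. We also treat the normal model with unknown variance. The proof of the basic lemma opens the Appendix. The rest of the Appendix matches our statements with those of [7] and proves the supplementary results.

**2. The Bayes estimator and its large-sample limit.** Given $\theta$, let the population values $Y_1,\ldots,Y_N$ be independent with density

$$
f(y|\theta,\phi)=\exp[\phi^{-1}\{y\theta-\psi(\theta)\}+\rho(y,\phi)],\qquad \theta\in\Theta, \tag{2.1}
$$

where $\phi>0$ is known and $\Theta$ is an interval. Throughout, intervals have positive length. The mean $\mu=\psi'$ is continuous and strictly increasing on $\Theta$, the variance being $\phi\psi''>0$.

Let $h$ be a continuous, strictly increasing link function, and give $h(\theta)$ the $N(\beta,r^{-1})$ prior. Up to a constant factor, the prior of $\theta$ is

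$$
\Pi(dt|\beta,r)=r^{1/2}\exp[-(r/2)\{h(t)-\beta\}^2]\,dh(t). \tag{2.2}
$$

In [7], $h$ is differentiable and $dh(t)=h'(t)\,dt$.

Let $y_s$ be a sample of size $n$ with mean $\bar y_s$, and put $f_n=n/N$. Each unsampled unit has conditional mean $\mu(\theta)$, so the Bayes estimator of the population mean $\overline Y$ is

$$
\widehat{\overline Y}^{\mathrm B}=f_n\bar y_s+(1-f_n)E[\mu(\theta)|y_s]. \tag{2.3}
$$

We say that the estimator *exists* if the posterior is proper and $\mu(\theta)$ is integrable under it. As in [7], $\bar y_s$ is a fixed real argument while $n\to\infty$.

Write $\ell_y(t)=\{yt-\psi(t)\}/\phi$. For a prior measure $Q$ on $\Theta$ and a sample mean $y$, the posterior is

$$
P_{n,y}(dt)=e^{n\ell_y(t)}Q(dt)\Big/\int e^{n\ell_y}\,dQ. \tag{2.4}
$$

We denote its expectation by $E_{n,y}$. Finally, let $c(y)$ be the point nearest to $y$ in the closure of $\mu(\Theta)$. For normal, Bernoulli and Poisson data, this closure is $\mathbb R$, $[0,1]$ and $[0,\infty)$, respectively, so that $c(\bar y_s)=\bar y_s$ for every sample.

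LEMMA 2.1. *Let $Q$ give positive mass to every interval in $\Theta$. Fix $y$, and suppose that the denominator of* (2.4) *is finite for all large $n$.*

(a) *Under $P_{n,y}$, $\mu(\theta)$ converges in probability to $c(y)$.*

(b) *If $E_{n,y}|\mu(\theta)|<\infty$ for all large $n$, then $E_{n,y}[\mu(\theta)]\to c(y)$.*

REMARK 2.1. Suppose that the hypotheses of (b) hold at two points $y'<y''$. Then they hold on $[y',y'']$, and the convergence in (b) is uniform there. This is verified in the Appendix and is not needed for the theorems.

Since $h$ is strictly increasing, (2.2) gives positive mass to every interval. Substituting Lemma 2.1(b) in (2.3) proves the following theorem.

THEOREM 2.1. *Suppose that the Bayes estimator exists for all large $n$ and that $f_n\to f$. Then*

$$
\widehat{\overline Y}^{\mathrm B}\to f\bar y_s+(1-f)c(\bar y_s)
$$

*as $n\to\infty$.*

REMARK 2.2. Theorem 2.1 of [7] has $\psi'(T)$ in place of $c(\bar y_s)$. It assumes $0<f<1$ and the following conditions, in which $q=h'\exp[-(r/2)(h-\beta)^2]$.

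(R.1) Both $q$ and $\mu q$ are bounded.

(R.2) Random variables $T_n$ with Lebesgue densities proportional to $\exp(n\ell_{\bar y_s})$ converge in probability to a limit $T$.

We check in the Appendix that these conditions imply that the estimator exists and that $\psi'(T)=c(\bar y_s)$. Thus Theorem 2.1 contains the original statement.

Given a design-consistent estimator $\bar y_w$, the adjusted estimator of [7] is accordingly

$$
\bar y_w+\Big[\widehat{\overline Y}^{\mathrm B}-f\bar y_s-(1-f)c(\bar y_s)\Big].
$$

Under a sampling design, $\bar y_s$ is random and changes with $n$. Suppose that it lies in an interval $[y',y'']$ as in Remark 2.1 with design probability tending to one. Then the term in brackets tends to zero in design probability, and the adjusted estimator is design-consistent.

**3. The hierarchical Bayes estimator and its large-sample limit.** Now let the population have $m$ strata. Stratum $i$ has $N_i$ units, which follow (2.1) with parameter $\theta_i$, and supplies a sample of size $n_i\ge1$ with mean $\bar y_i$. Given $(\beta,r)$, the $\theta_i$ are independent with prior (2.2). The hyperprior is $r^{b/2-1}e^{-ar/2}\,d\beta\,dr$ on $\mathbb R\times(0,\infty)$, where $a,b>0$.

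With $f_{n_m}=n_m/N_m$, the hierarchical Bayes estimator of the $m$th stratum mean is

$$
\widehat{\overline Y}^{\mathrm{HB}}_m=f_{n_m}\bar y_m+(1-f_{n_m})E[\mu(\theta_m)|y_s]. \tag{3.1}
$$

Existence has the same meaning as before. Following [7], we let $n_m\to\infty$ and keep the samples from the other strata fixed.

Suppose first that $\phi$ is known. The joint posterior is proportional to $\exp\{n_m\ell_{\bar y_m}(\theta_m)\}$ times the measure

$$
\Lambda=\prod_{i<m}e^{n_i\ell_{\bar y_i}(\theta_i)}\;\prod_{i\le m}\Pi(d\theta_i|\beta,r)\;r^{b/2-1}e^{-ar/2}\,d\beta\,dr.
$$

Hence the posterior of $\theta_m$ is (2.4), with $n=n_m$, $y=\bar y_m$ and $Q(A)=\Lambda\{\theta_m\in A\}$. There is no need to compute $Q$. It does not depend on $n_m$ or $\bar y_m$, and it gives positive mass to every interval because each $\Pi(\cdot|\beta,r)$ does. Substituting Lemma 2.1(b) in (3.1) proves the main theorem.

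THEOREM 3.1. *Suppose that the hierarchical Bayes estimator exists for all large $n_m$ and that $f_{n_m}\to f_m$. Then*

$$
\widehat{\overline Y}^{\mathrm{HB}}_m\to f_m\bar y_m+(1-f_m)c(\bar y_m)
$$

*as $n_m\to\infty$.*

REMARK 3.1. Let $\bar h=m^{-1}\sum_i h(\theta_i)$, $S=\sum_i\{h(\theta_i)-\bar h\}^2$ and

$$
g(\theta_m)=\int(a+S)^{-(b+m-1)/2}\prod_{i<m}e^{n_i\ell_{\bar y_i}(\theta_i)}h'(\theta_i)\,d\theta_i. \tag{3.2}
$$

Theorem 3.1 of [7] has $\psi'(T)$ in place of $c(\bar y_m)$. It assumes $0<f_m<1$ and the following conditions.

(R.3) Both $h'g$ and $\mu h'g$ are bounded.

(R.4) Condition (R.2) holds with $(n_m,\bar y_m)$ in place of $(n,\bar y_s)$.

Again, these conditions imply that the estimator exists and that $\psi'(T)=c(\bar y_m)$; see the Appendix. Thus Theorem 3.1 contains the original statement. The adjustment of Section 2 carries over, conditionally on the samples from the other strata.

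For unknown $\phi$, the model considered in [7] is the normal one, with $h(\theta)=\theta$ and an independent flat prior on $v=1/\phi\in(0,\infty)$. Write $y_{ij}$ for the sampled values and $s_m^2=n_m^{-1}\sum_j(y_{mj}-\bar y_m)^2$.

THEOREM 3.2. *In this normal model, suppose that the posterior is proper and that $\bar y_m$ and $s_m^2$ remain bounded as $n_m\to\infty$. Then*

$$
E[\theta_m|y_s]-\bar y_m\to0.
$$

This contains the limit (3.5) of [7], whether it is the sum of squares $n_ms_m^2$ or the variance $s_m^2$ that is held fixed.

**4. Concluding remarks.** For known dispersion, the limit theorems of [7] follow from the sign of the score $\{y-\mu(\theta)\}/\phi$. The normality of the random effects and the form of the hyperprior play no part in the argument. It therefore applies unchanged to other hierarchical models, provided that the estimator exists and that the measure $Q$ is fixed and gives positive mass to every interval. We have not considered several strata growing together, or the measures of uncertainty proposed in [7].

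## APPENDIX

**Proof of Lemma 2.1.** Fix $x>c(y)$. We show that $P_{n,y}\{\mu(\theta)>x\}\to0$ and, in case (b), that $E_{n,y}[\{\mu(\theta)-x\}^+]\to0$. Both quantities vanish if $x\ge\sup\mu$. Otherwise $x>y$, and $x=\mu(u)$ for an interior point $u$ of $\Theta$.

Put $R(t)=\exp\{\ell_y(t)-\ell_y(u)\}$. Since $\phi\ell_y'=y-\mu$, the function $\ell_y$ is strictly decreasing from some point $u_0<u$ onward. Thus $R>1$ on $(u_0,u)$ and $R<1$ to the right of $u$. Take $w=1$ for (a) and $w=\mu-x$ for (b). By (2.4),

$$
\int_{t>u}w\,dP_{n,y}\;\le\;\int_{t>u}wR^n\,dQ\Big/\int_{(u_0,u)}R^n\,dQ. \tag{A.1}
$$

The numerator is finite for large $n$ and nonincreasing in $n$. The denominator tends to infinity by monotone convergence, since $(u_0,u)$ has positive mass. This proves both claims, and the second gives $\limsup E_{n,y}[\mu(\theta)]\le x$.

Interchanging left and right gives the corresponding statements for every $x<c(y)$, and the lemma follows. $\square$

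VERIFICATION OF REMARKS 2.2 AND 3.1. Under (R.1) and (R.2), $(1+|\mu|)q$ is bounded and $\exp(n\ell_{\bar y_s})$ is Lebesgue integrable. Their product is integrable, so the estimator exists. Lemma 2.1(a), with $Q$ equal to Lebesgue measure, gives $\mu(T_n)\to c(\bar y_s)$ in probability. By continuity, $\mu(T_n)\to\mu(T)$ in probability as well. Hence $\psi'(T)=c(\bar y_s)$ almost surely.

The same argument applies under (R.3) and (R.4) with $q=h'g$, because $h'g$ is proportional to the density of the measure $Q$ of Section 3. Indeed, $\sum_i\{h(\theta_i)-\beta\}^2=S+m(\beta-\bar h)^2$, and a normal integral followed by a gamma integral gives

$$
\iint r^{(b+m)/2-1}e^{-r\{a+S+m(\beta-\bar h)^2\}/2}\,d\beta\,dr\;\propto\;(a+S)^{-(b+m-1)/2}. \tag{A.2}
$$

EXAMPLE 1. Take normal data, $h(t)=t^3$ and $\bar y_s=0$. Conditions (R.1) and (R.2) hold with $T=0$. However, $h'(T)=0$, so taking limits separately in the numerator and denominator, as in [7], gives $0/0$. Theorem 2.1 applies and gives the limit $0$.

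EXAMPLE 2. Take Poisson data and $h(t)=t$, with every $\bar y_i>0$. Restricting the integral in (3.2) to $[0,1]^{m-1}$ shows that $g(t)$ is at least a positive multiple of $(a+m+t^2)^{-(b+m-1)/2}$. Since $\mu(t)=e^t$, condition (R.3) fails. On the other hand, $(1+e^t)\exp\{n(yt-e^t)\}$ is integrable for all $y>0$ and $n\ge1$. It follows that $g$ is bounded and that the estimator exists. Theorem 3.1 gives the limit $\bar y_m$.

VERIFICATION OF REMARK 2.1. The hypotheses hold on $[y',y'']$ because $e^{n\ell_y}\le e^{n\ell_{y'}}+e^{n\ell_{y''}}$ for $y$ in that interval. By compactness and the continuity of $c$, it is enough to show that $E_{n,y_n}[\mu(\theta)]\to c(y)$ whenever $y_n\to y$ in $[y',y'']$.

Let $c(y)<x<\sup\mu$ and $x=\mu(u)$. Put $y^*=\min\{y'',(x+y)/2\}$, so that $y_n\le y^*<x$ for large $n$, and choose $u_0$ for $y^*$ as in the proof of the lemma. As a function of the sample mean, $R(t)$ increases when $t>u$ and decreases when $t<u$; this is the monotone likelihood ratio property [5]. The right-hand side of (A.1) at $y_n$ is therefore at most its value at $y^*$, which tends to zero. Hence $\limsup E_{n,y_n}[\mu(\theta)]\le x$, and this is trivially true for $x\ge\sup\mu$. The lower bound is symmetric.

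**Proof of Theorem 3.2.** Write $n=n_m$. By passing to subsequences, we may assume that $\bar y_m\to y$ and $s_m^2\to s^2$. Fix $\varepsilon>0$, and put $z=t-\bar y_m$, $\tau_n=s_m^2+\varepsilon^2$ and

$$
R_n(t,v)=(e\tau_nv)^{1/2}\exp\{-v(s_m^2+z^2)/2\}.
$$

By (A.2), the posterior density of $(\theta_m,v)$ is proportional to $R_n^nq$, where now

$$
q(\theta_m,v)=\int(a+S)^{-(b+m-1)/2}\prod_{i<m}v^{n_i/2}\exp\Big\{-\frac v2\sum_j(y_{ij}-\theta_i)^2\Big\}\,d\theta_i.
$$

Since $a+S\ge a$, the normal integral gives $0<q\le Kv^k$, where $K$ is a constant and $k=\sum_{i<m}(n_i-1)/2\ge0$.

For $|z|>\varepsilon$, we have $R_n^2\le\tau_nv\,e^{1-\tau_nv}\le1$, so $R_n^n\le R_n$. The analogue of (A.1) is therefore

$$
E\big[\,|\theta_m-\bar y_m|\,\big|\,y_s\big]\le\varepsilon+\iint_{|z|>\varepsilon}|z|R_nq\,dv\,dt\Big/\iint R_n^nq\,dv\,dt. \tag{A.3}
$$

As $\tau_n$ is bounded, the numerator is at most a fixed multiple of

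$$
\int_\varepsilon^\infty\!\!\int_0^\infty z\,v^{k+1/2}e^{-vz^2/2}\,dv\,dz\;\propto\;\int_\varepsilon^\infty z^{-2k-2}\,dz<\infty.
$$

Let $\tau=s^2+\varepsilon^2$. The functions $R_n$ converge pointwise to a continuous function whose value at $(y,1/\tau)$ is $\exp\{\varepsilon^2/(2\tau)\}>1$. Thus $R_n^n\to\infty$ on a nonempty open set, and the denominator in (A.3) tends to infinity by Fatou's lemma. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$
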